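# The Outcome Sets of Strictly Quasiconvex Multiobjective Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcome-space algorithms for strictly quasiconvex multiobjective programs approximate the set $\mathcal Y^+=f(\mathcal S)+\mathbb R^p_+$. We determine which sets arise in this way. They are exactly the compactly generated sets that are closed under a weakened midpoint operation. Each of them arises from a problem with $O(p^2)$ variables, however irregular its boundary is. Consequently, every compact set of mutually nondominated points lies in the efficient outcome set of such a problem, and weakly efficient solutions admit an additive scalarization. Strictness is essential: for continuous quasiconvex objectives, some outcome sets in $\mathbb R^3$ require infinitely many variables.

## 1. Introduction

This paper concerns the problem

$$\operatorname{Vmin}\ f(x)\quad\text{s.t.}\quad x\in\mathcal S.\tag{QVP}$$

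Here $\mathcal S\subset\mathbb R^n$ is nonempty, compact and convex, and $f=(f_1,\dots,f_p)$ with $p\ge2$. Each $f_i$ is *strictly quasiconvex* on $\mathcal S$, by which we mean that it is continuous and

$$f_i(x)<f_i(x')\ \Longrightarrow\ f_i(\lambda x+(1-\lambda)x')<f_i(x')\qquad(0<\lambda<1).$$

Such functions are also called semistrictly quasiconvex. Their continuity makes them quasiconvex.

Vectors are compared coordinatewise, and $\mathbf 1$ is the vector of ones. We write $\operatorname{Min}Q$ for the set of minimal points of $Q\subset\mathbb R^p$. A point $\bar x\in\mathcal S$ is *weakly efficient* if no $x\in\mathcal S$ has $f(x)<f(\bar x)$. Put $\mathcal Y=f(\mathcal S)$ and $\mathcal Y^+=\mathcal Y+\mathbb R^p_+$. The set $\mathcal Y^+$ is *compactly generated*: it has the form $Z+\mathbb R^p_+$ with $Z$ nonempty and compact.

Thang and Anh [11] solve (QVP) by approximating $\mathcal Y^+$ with copolyblocks. Since $\mathcal Y^+$ need not be convex, their cuts use only that it is closed and conormal. This raises two questions. Which conormal sets actually occur as $\mathcal Y^+$? How many variables does it take to produce them?

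Necessary conditions are known. For example, $\operatorname{Min}\mathcal Y$ is connected [6, 2] and even contractible [3]. The closest converse results come from the theory of markets. Billera and Bixby [4] characterized the attainable sets of markets with concave utilities. With quasiconcave utilities, Weber realized every finite union of orthants [12], and every compactly generated set that becomes convex after the axes are rescaled [13]. Billera and Weber [5] found a dense family of attainable sets that need at most $p(p-1)/2$ commodities. We know of no characterization for the class (QVP), and of no dimension bound that covers all its outcome sets.

We give both. A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Put

$$s*t=\max\{s,t\}-\omega(|s-t|),$$

and apply $*$ to vectors coordinatewise. Call $Q$ *$\omega$-midconvex* if $y*y'\in Q$ for all $y,y'\in Q$. For closed $Q$ and $\omega(t)=t/2$, this is ordinary convexity.

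Theorem 4.3 shows that **a compactly generated set is the set $\mathcal Y^+$ of a problem (QVP) if and only if it is $\omega$-midconvex for some modulus $\omega$, and that $n\le Cp^2$ variables then suffice.** The constant $C$ is absolute. In particular it does not depend on $\omega$.

The proof borrows several ideas. The implicit means of Section 2.1 are the location functionals of [7]. Steep rescalings are a standard way to convexify a frontier [9, 13]. Step functions on widely separated scales go back to Kolmogorov [8], and the reuse of a few coordinates for all scales to Assouad [1]. Each scale is placed orthogonally to the earlier ones, as in Nash-type embedding arguments such as [10].

Section 2 proves necessity, a separation theorem and a dimension reduction lemma. Section 3 constructs a problem (QVP) from a midconvex set, and Section 4 proves that the construction is correct. Examples follow in Section 5 and closing remarks in Section 6.

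## 2. Theoretical preliminaries

### 2.1. Midconvex sets and implicit means

**Remark 2.1.** A compactly generated $\omega$-midconvex set remains midconvex for any smaller modulus. Replacing $\omega(t)$ by $\inf_{s\ge0}\{\omega(s)+(t-s)_+/2\}$, we may therefore assume that $\omega$ is $\frac12$-Lipschitz. We do so throughout. Then $s*t$ is nondecreasing in each argument, commutes with translations, and lies between $s$ and $t$.

**Lemma 2.1.** *Let $\mathcal S$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $f_1,\dots,f_p$ be strictly quasiconvex on $\mathcal S$. Then $f(\mathcal S)+\mathbb R^p_+$ is $\omega$-midconvex for some modulus $\omega$.*

*Proof.* For $t>0$, consider the infimum of

$$\max\{f_i(x),f_i(x')\}-f_i\big(\tfrac12(x+x')\big)$$

over all $i,x,x'$ with $|f_i(x)-f_i(x')|\ge t$. It is nondecreasing in $t$, and it is positive by compactness. Let $\omega$ be a $\frac12$-Lipschitz modulus below it. Then $f(\frac12(x+x'))\le f(x)*f(x')$, where quasiconvexity covers the coordinates with $f_i(x)=f_i(x')$. Since $*$ is monotone, the lemma follows. ∎

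By a *gauge* we mean an increasing homeomorphism $\psi$ of $\mathbb R$ with $\psi(0)=0$. For a nonempty compact set $Z\subset\mathbb R^p$, let $\mathcal M(Z)$ be the compact convex set of probability measures on $Z$, with the weak topology.

**Lemma 2.2.** *Let $\psi$ be a gauge. For $\mu\in\mathcal M(Z)$, let $f_i^\psi(\mu)$ be the unique root $r$ of $\int\psi(z_i-r)\,d\mu(z)=0$. Then $f_i^\psi$ is strictly quasiconvex. The image of $f^\psi$ contains $Z$ and lies in every box containing $Z$.*

*Proof.* The integral is continuous and strictly decreasing in $r$. It has a root between $\min_Z z_i$ and $\max_Z z_i$, and its sign is that of $f_i^\psi(\mu)-r$. It is also continuous and affine in $\mu$, which gives continuity and strict quasiconvexity of $f_i^\psi$. The point mass at $z$ is mapped to $z$. ∎

### 2.2. Separating a point from a midconvex set

Fix a modulus $\omega$, and write $g^{\circ\nu}$ for the $\nu$-th iterate of a map $g$. We define scales $\delta_j$, starting from $\delta_0=1$. Given $\delta_j$, choose an integer $\nu_j\ge1$, no smaller than its predecessors, such that $(\mathrm{id}-\omega)^{\circ\nu_j}(1)\le\delta_j$. Put $\theta_j=\frac12\omega^{\circ\nu_j}$, and choose

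$$0<\delta_{j+1}\le\theta_j^{\circ p}(\delta_j)\quad\text{with}\quad\delta_j/\delta_{j+1}\in\mathbb N.$$

The number $\theta_j(t)$ is at most $t/4$, nondecreasing in $t$ and nonincreasing in $j$. In particular $\delta_{j+1}\le\delta_j/16$.

Let $G_j(s,t)$ be the result of applying the map $t\mapsto s*t$ exactly $\nu_j$ times. It inherits the three properties of $*$ listed in Remark 2.1.

**Lemma 2.3.** *For all $j,\kappa\ge0$:*

1. *$G_j(s,t)\le s+\delta_j$ if $t-s\le1$;*
2. *$G_j(-\delta_\kappa,\delta_{\kappa+1})\le-\delta_{\kappa+1}$;*
3. *$G_j(\theta_\kappa(t),-t)\le-\theta_\kappa(t)$ if $j\le\kappa$ and $t>0$.*

*Proof.* For $s\le t$ we have $G_j(s,t)=s+(\mathrm{id}-\omega)^{\circ\nu_j}(t-s)\le s*t$. This gives the first claim. It also gives the second, because $\omega(\delta_\kappa)\ge2\delta_{\kappa+1}$. For $s\ge t$ we have $G_j(s,t)=s-2\theta_j(s-t)$, which gives the third. ∎

Now take any positive sequence such that

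$$\varepsilon_0=1,\qquad\varepsilon_{j+1}\le\frac{\delta_{j+12}^{\,9}\,\varepsilon_j^{\,p+2}}{18p^3}.\tag{1}$$

Define a gauge $\psi$ by

$$\psi(\delta_j)=\varepsilon_j,\qquad\psi(-\delta_j)=-\varepsilon_{j+6}\qquad(j\ge0),\tag{2}$$

with affine interpolation between consecutive points and slope $1$ outside $[-1,1]$. Put $B=[0,1]^p$.

**Proposition 2.1.** *Let $Z\subset B$ be nonempty and compact, and let $Q=Z+\mathbb R^p_+$ be $\omega$-midconvex. For each $w\in B\setminus Q$ there is a vector $a>0$ such that*

$$\sum_{i=1}^pa_i\psi(y_i-w_i)>0\qquad\text{for all }y\in Q.\tag{3}$$

*Proof.* Consider the convex hull of the vectors $(\psi(z_i-w_i))_{i\le p}$ with $z\in Z$. It is compact. If it misses $-\mathbb R^p_+$, strict separation gives (3) on $Z$ with $a\ge0$. A small perturbation makes $a>0$, and monotonicity extends (3) to $Q$.

Otherwise, Carathéodory's theorem gives $z^0,\dots,z^q\in Z$ with $q\le p$, and weights $\lambda_0\ge\dots\ge\lambda_q>0$, such that

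$$\sum_l\lambda_l\psi(z^l_i-w_i)\le0\qquad(i=1,\dots,p).$$

For $1\le r\le q$, define $m_r$ by $\varepsilon_{m_r+1}<\lambda_r/\lambda_{r-1}\le\varepsilon_{m_r}$, and put $\mu_r=\max\{m_r-2,0\}$. Set

$$y^q=z^q,\qquad y^{r-1}=G_{\mu_r}(z^{r-1},y^r).$$

These points belong to $Q\cap B$. We show that $y^0\le w$, which contradicts $w\notin Q$.

Fix $i$, and write $d_l=z^l_i-w_i$ and $e_l=y^l_i-w_i$. If no $d_l$ is positive, then $e_0\le0$. Otherwise some $d_l$ is negative. Among the indices with $d_k<0$, choose $k$ to maximize $\lambda_k|\psi(d_k)|$. Define $j$ by $\delta_{j+1}<|d_k|\le\delta_j$. Then

$$\lambda_l\psi(d_l)\le p\lambda_k\varepsilon_{j+6}\qquad\text{for all }l.\tag{4}$$

*Step 1: we show that $e_k\le-\delta_{j+2}$.* Let $r$ be the first index after $k$ with $m_r\ge j+5$, or let $r=q+1$ if there is none. For $k<l<r$ we have $\lambda_l/\lambda_k\ge\varepsilon_{j+5}^p$. Hence (4) and (1) give $d_l\le\delta_{j+5}$. Moreover,

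$$e_{r-1}\le d_{r-1}+\delta_{j+3}.$$

This is trivial for $r=q+1$, and otherwise it follows from Lemma 2.3(1). If $r-1=k$, the step is complete. If $r-1>k$, then $e_{r-1}\le\delta_{j+2}$, and hence $e_{k+1}\le\delta_{j+2}$. Lemma 2.3(2) now gives $e_k\le-\delta_{j+2}$.

*Step 2: we show that $e_0<0$.* For $l\le k$ put

$$\kappa_l=\max\{j+2,\mu_{l+1},\dots,\mu_k\},\qquad t_l=\theta_{\kappa_l}^{\circ(k-l)}(\delta_{\kappa_l}).$$

We prove $e_l\le-t_l$ by downward induction. Step 1 is the case $l=k$.

Let $l<k$. Either $\kappa_l=j+2$, or $\lambda_k/\lambda_l\le\varepsilon_{\kappa_l+2}$. In both cases (4) gives $\psi(d_l)\le p\varepsilon_{\kappa_l+2}\le\varepsilon_{\kappa_l+1}$. Thus $d_l\le\delta_{\kappa_l+1}\le t_l$.

The number $t=\theta_{\kappa_l}^{\circ(k-l-1)}(\delta_{\kappa_l})$ satisfies $t\le t_{l+1}$ and $\theta_{\kappa_l}(t)=t_l$. By Lemma 2.3(3),

$$e_l=G_{\mu_{l+1}}(d_l,e_{l+1})\le G_{\mu_{l+1}}(t_l,-t)\le-t_l.\qquad∎$$

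### 2.3. Merging infinitely many scales in a fixed dimension

Proposition 2.1 and Lemma 2.2 already suffice to realize $Q$ over the set $\mathcal M(Z)$, which is in general infinite-dimensional. To reach $\mathbb R^n$, we must replace all the functions $z\mapsto\psi(z_i-w_i)$ by members of one finite-dimensional space. The next lemma is the tool for this.

Write $[t]_j=\lfloor t/\delta_j\rfloor$. A *$j$-cell* is a nonempty level set of the map $u\mapsto([u_1]_j,[u_2]_j)$ on $[0,1]^2$. The distance between two $j$-cells is the $\ell_\infty$-distance between their index pairs. Two points are *$j$-close* if their $j$-cells are at distance at most $1$. All pairs are $0$-close, and $j$-close points are $(j-1)$-close.

Let $J(u,v)\ge1$ be the least $j$ for which $u$ and $v$ are not $j$-close, with $J(u,u)=\infty$. For $s,t\in[0,1]$, put $J(s,t)=J((s,s),(t,t))$. Then

$$J(u,v)=\min_{r=1,2}J(u_r,v_r),\qquad\delta_{J(s,t)}<|s-t|<2\delta_{J(s,t)-1}\quad(s\ne t).\tag{5}$$

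**Lemma 2.4.** *For $j\ge1$, let $T_j(u,v)=\langle\xi_j(u),\eta_j(v)\rangle$, where $\xi_j,\eta_j:[0,1]^2\to\mathbb R^{20}$ are constant on $(j+12)$-cells and have norm at most $\beta_j$. Assume that $\sum_j\beta_j\le1/6$, and put $\beta_{>j}=\sum_{l>j}\beta_l$. Then there is a space of bounded functions on $[0,1]^2$, of dimension at most $7150$, with the following properties for every $v\in[0,1]^2$.*

1. *For each $j$, it contains a function $g$ with $|g|\le1$ such that $|g(u)-T_j(u,v)|\le\beta_{>j}$ whenever $J(u,v)\ge j$.*
2. *Suppose that every $T_j$ vanishes on $j$-close pairs. Then it contains a function $g$ with $|g|\le1$ and $g(v)=0$ such that $|g(u)-T_J(u,v)|\le\beta_{>J}$ for $u\ne v$, where $J=J(u,v)$.*

*Proof.* Write $\mathbb R^{7150}$ as the orthogonal sum of $13$ copies of $\mathbb R^{550}$. We construct maps $x_j,y_j$ on $[0,1]^2$ that are constant on $(j+12)$-cells and take values in the copy numbered $j\bmod13$. Put $X_j=\sum_{l\le j}x_l$ and $Y_j=\sum_{l\le j}y_l$.

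At stage $j$, let $H$ be this copy. The $H$-components of $X_{j-1}$ and $Y_{j-1}$ involve only indices $l\le j-13$, so they are constant on $(j-1)$-cells. Go through the $(j-1)$-cells $K$ in any order. For each one, choose a linear isometry $A_K:\mathbb R^{20}\to H$ whose range is orthogonal to:

- the values of these two components on all cells within distance $2$ of $K$;
- the ranges already chosen for the other cells within distance $2$ of $K$.

This excludes at most $50+24\cdot20=530$ dimensions, so the choice is possible. Let $K(u)$ be the $(j-1)$-cell of $u$, and define

$$x_j(u)=A_{K(u)}\xi_j(u),\qquad y_j(v)=\sum_{\operatorname{dist}(K,K(v))\le1}A_K\eta_j(v).$$

The sum has at most nine terms, and they are mutually orthogonal. Thus $\|x_j\|\le\beta_j$ and $\|y_j\|\le3\beta_j$. If $J(u,v)\ge j$, then $K(u)$ occurs in the sum, and every cell in the sum is within distance $2$ of it. Hence

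$$\langle x_j(u),y_j(v)\rangle=T_j(u,v),\qquad\langle x_j(u),Y_{j-1}(v)\rangle=\langle X_{j-1}(u),y_j(v)\rangle=0.\tag{6}$$

Let $X=\lim X_j$ and $Y=\lim Y_j$, so that $\|X\|\le1/6$ and $\|Y\|\le1/2$. We take the space spanned by the coordinates of $X$.

By (6), the function $g=\langle X(\cdot),y_j(v)\rangle$ has property 1.

For property 2, take $g=\langle X(\cdot),Y(v)\rangle$. By (6), $\langle X_j(u),Y_j(v)\rangle=\sum_{l\le j}T_l(u,v)$ for all finite $j\le J$. This sum is $0$ for $j<J$, which gives $g(v)=0$. For $u\ne v$ and $j=J$ it equals $T_J(u,v)$. The tails contribute at most $\frac12\beta_{>J}+\frac16\cdot3\beta_{>J}=\beta_{>J}$. ∎

## 3. The construction of problem (QVP)

Keep the scales $\delta_j$ of Section 2.2. Put $P(t)=t^4-t^2$, and for $j\ge1$ define

$$F_j(u,v)=\sum_{r=1}^2P([u_r]_j-[v_r]_j),\qquad E_j(u,v)=(1/\varepsilon_{j+7})^{[u_1]_{j+12}-[v_1]_{j+12}}.$$

The kernel $F_j$ vanishes on $j$-close pairs and lies in $[12,2\delta_j^{-4}]$ on all other pairs. The kernel $E_j$ is positive. It is at most $1$ if $u_1\le v_1$, and at least $1/\varepsilon_{j+7}$ if $u_1-v_1\ge\delta_{j+12}$.

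Each of the three kernels

$$\delta_j^{-4}F_j,\qquad F_j(1+E_j),\qquad E_j\tag{7}$$

can be written as $\langle\xi(u),\eta(v)\rangle$ with $\mathbb R^{20}$-valued maps that are constant on $(j+12)$-cells. Let $\Gamma_j$ bound the norms of these maps. It depends only on the scales and on $\varepsilon_{j+7}$. We can therefore choose the sequence $(\varepsilon_j)$ recursively so that it satisfies both (1) and

$$\Gamma_j\sqrt{\varepsilon_{j+8}}\le\varepsilon_{j+7}/2\qquad(j\ge1).\tag{8}$$

Fix this sequence and the gauge $\psi$ given by (2).

**Lemma 3.1.** *There are kernels $b(s,t)$ and $h_j(s,t)$, $j\ge1$, for $s,t\in[0,1]$, and a kernel $N(u,v)$ for $u,v\in[0,1]^2$, with the following properties.*

1. *We have $0\le b\le1$ and $b(t,t)=0$. For $s\ne t$ and $J=J(s,t)$,*
$$5\delta_J^{-4}\varepsilon_{J+8}\le b(s,t)\le3\delta_J^{-8}\varepsilon_{J+8}.$$
2. *We have $0\le N\le1$. If $u_1\le v_1$, then $N(u,v)\le\max_r b(u_r,v_r)$. If $u\ne v$ and $u_1-v_1\ge\delta_{J+12}$, where $J=J(u,v)$, then $N(u,v)\ge\varepsilon_{J+8}/\varepsilon_{J+7}$.*
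3. *We have $|h_j|\le1/\varepsilon_{j+8}$. If $J(s,t)\ge j$, then $h_j(s,t)^2\le4$ when $s\le t$, and $h_j(s,t)^2\ge1/\varepsilon_{j+7}$ when $s-t\ge\delta_{j+12}$.*

*Moreover, there is a space $V_0$ of bounded functions on $[0,1]^2$, of dimension at most $D=21450$, that contains every $N(\cdot,v)$. Each $b(\cdot,t)$ and each $h_j(\cdot,t)$ has the form $s\mapsto g(s,s)$ with $g\in V_0$.*

*Proof.* Apply Lemma 2.4 three times, taking for $T_j$ each kernel in (7) multiplied by $\varepsilon_{j+8}$. By (8) we may use $\beta_j=\varepsilon_{j+7}/2$. Then $\sum\beta_j\le1/6$ and $\beta_{>j}\le\varepsilon_{j+8}$. Let $V_0$ be the sum of the three spaces.

Let $b$ be given by Lemma 2.4(2) for the first kernel, restricted to diagonal points. Let $N$ be given by Lemma 2.4(2) for the second. Let $h_j$ be given by Lemma 2.4(1) for the third, restricted to diagonal points and divided by $\varepsilon_{j+8}$. For distinct arguments,

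$$|b/\varepsilon_{J+8}-\delta_J^{-4}F_J|\le1,\qquad|N/\varepsilon_{J+8}-F_J(1+E_J)|\le1.$$

Also $|h_j-E_j|\le1$ when $J\ge j$. The claims now follow from the bounds on $F_j$ and $E_j$. For the upper bound on $N$, note that $u_1\le v_1$ gives $N\le5\delta_J^{-4}\varepsilon_{J+8}$, and use (5). ∎

Let $V$ be the space of functions on $B$ spanned by

$$z_k^{\,e}\,g(z_k,z_i)\qquad\text{and}\qquad z_k^{\,e}\,g(z_i,z_i)\,g'(z_k,z_k)\,g''(z_k,z_k),$$

where $1\le i,k\le p$, $e\in\{0,1\}$ and $g,g',g''\in V_0$. Then

$$n:=\dim V\le Cp^2,\qquad C=2(D+D^3).$$

Let $\pi:B\to\mathbb R^n$ be a map whose coordinates form a basis of $V$. It is bounded, and it need not be continuous.

Finally, define a continuous nondecreasing function $\chi$ on $[0,\infty)$ by $\chi(0)=0$ and $\chi(\delta_l)=\varepsilon_{l+10}$, affine between consecutive scales and constant on $[1,\infty)$. If $\delta_{l+1}<|s-t|\le\delta_l$, then $J(s,t)\le l+2$ by (5). Hence $b(s,t)\ge\chi(|s-t|)$. Define a second gauge by

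$$\Phi(t)=3pt\quad(t\ge0),\qquad\Phi(t)=t\,\chi(-t)\quad(t<0).$$

> **Procedure *Realize(Q)***
>
> **Input:** an $\omega$-midconvex set $Q=Z+\mathbb R^p_+$, with $Z\subset[\frac14,\frac12]^p$ nonempty and compact.
>
> 1. From $\omega$, construct $\pi$ and $\Phi$ as above.
> 2. For each $k$, let $\mathcal A_k$ be the set of pairs $(t,c)\in[0,1]\times\mathbb R^n$ such that $|\langle c,\pi(z)\rangle|\le3p$ and $\langle c,\pi(z)\rangle\le\Phi(z_k-t)$ for all $z\in B$.
> 3. Put $f_k(x)=\max\{\,t+\Phi^{-1}(\langle c,x\rangle):(t,c)\in\mathcal A_k\,\}$.
> 4. Let $\mathcal S$ be the closed convex hull of $\pi(Z)$.
>
> **Output:** the problem (QVP) with data $f$ and $\mathcal S$.

The objective $f$ depends only on $p$ and $\omega$. The set $Z$ enters only in the last step.

## 4. The correctness of Procedure *Realize(Q)*

**Lemma 4.1.** *Each $f_k$ is nonnegative and strictly quasiconvex on $\mathbb R^n$, and $f(\pi(z))\le z$ for all $z\in B$.*

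*Proof.* The set $\mathcal A_k$ is closed. It is bounded because $c\mapsto\sup_B|\langle c,\pi(\cdot)\rangle|$ is a norm. It contains $(0,0)$. Thus $f_k$ is well defined, continuous and nonnegative. The inequality $f_k(\pi(z))\le z_k$ follows from the definition of $\mathcal A_k$.

Let $f_k(x)<f_k(x')$, and let $x''$ lie strictly between $x$ and $x'$. Choose $(t,c)$ attaining the maximum at $x''$. The function $t+\Phi^{-1}(\langle c,\cdot\rangle)$ is constant or strictly monotone on the segment $[x,x']$. In the first case $f_k(x'')\le f_k(x)$. In the second case $f_k(x'')<\max\{f_k(x),f_k(x')\}$. In both cases $f_k(x'')<f_k(x')$. ∎

**Lemma 4.2.** *For all $w\in B$ and $a>0$, there are $\ell_1,\dots,\ell_p\in V$ such that, for every $z\in B$:*

1. *$|\ell_k(z)|\le3p$ and $\ell_k(z)\le\Phi(z_k-w_k)$ for each $k$;*
2. *if $\sum_ka_k\psi(z_k-w_k)>0$, then $\sum_ka_k\ell_k(z)\ge0$.*

*Proof.* Write

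$$d_k=z_k-w_k,\quad J_k=J(z_k,w_k),\quad b_k=b(z_k,w_k),\quad N_{ki}=N\big((z_k,z_i),(w_k,w_i)\big).$$

If $a_i/a_k\le\varepsilon_{10}$, define $j=j(k,i)\ge1$ by $\varepsilon_{j+10}<a_i/a_k\le\varepsilon_{j+9}$, and put $h_{ki}=h_j(z_k,w_k)$. In this case Lemma 3.1(3) and (1) give

$$(a_i/a_k)\,h_{ki}^2\le\varepsilon_{j+9}/\varepsilon_{j+8}^2\le\varepsilon_{j+8}.\tag{9}$$

For all other pairs put $h_{ki}=0$. Define

$$\ell_k=d_k\Big(b_k+\sum_i\min\{1,a_i/a_k\}\,N_{ki}+\sum_i(a_i/a_k)\,b_i\,h_{ki}^2\Big).$$

This function of $z$ belongs to $V$. The bracket lies between $\chi(|d_k|)$ and $2p+1$, which proves claim 1.

For claim 2, fix $z$ with $\sum_k a_k\psi(d_k)>0$, and put $R=\max_ia_ib_i$. The sum $\sum_ka_k\ell_k$ consists of terms of three kinds:

$$\text{(I)}\ \ a_kd_kb_k,\qquad\text{(II)}\ \ \min\{a_k,a_i\}\,d_kN_{ki},\qquad\text{(III)}\ \ a_id_kb_ih_{ki}^2.$$

*The negative terms total at least $-6p^2R$.* A term can be negative only if $d_k<0$. A term of kind (I) is then at least $-R$. By Lemma 3.1(2), so is a term of kind (II).

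Consider a negative term of kind (III), and let $j=j(k,i)$. If $J_k\ge j$, the term is at least $-4R$ by Lemma 3.1(3). If $J_k<j$, then (9) bounds its absolute value by $a_k\varepsilon_{j+8}\le a_kb_k\le R$. The total is therefore at least $-(p+5p^2)R\ge-6p^2R$.

*Some term is at least $6p^2R$.* Choose $k$ to maximize $a_k\psi(d_k)$. Then $d_k>0$, so $R>0$. Choose $i$ with $a_ib_i=R$, and put $m=J_i<\infty$.

Since $\sum_la_l\psi(d_l)>0$, we have $a_i|\psi(d_i)|\le pa_k\psi(d_k)$. By (2) and (5), $|\psi(d_i)|\ge\varepsilon_{m+6}$. Hence

$$a_i\varepsilon_{m+6}\le p\,a_k\psi(d_k).\tag{10}$$

*Case 1: $J_k\le m+12$.* Put $J=\min\{J_k,m\}$. Then $d_k>\delta_{J_k}\ge\delta_{J+12}\ge\delta_{m+12}$. The ratios $\varepsilon_{l+1}/\varepsilon_l$ decrease, so Lemma 3.1(2) gives $N_{ki}\ge\varepsilon_{m+8}/\varepsilon_{m+7}$. Since $\psi(d_k)\le1$, (10) gives $\min\{a_k,a_i\}\ge a_i\varepsilon_{m+6}/p$. By (1) and Lemma 3.1(1), term (II) is at least

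$$\frac{a_i\,\delta_{m+12}}{p}\cdot\frac{\varepsilon_{m+6}}{\varepsilon_{m+7}}\cdot\varepsilon_{m+8}\ \ge\ 18p^2a_i\delta_m^{-8}\varepsilon_{m+8}\ \ge\ 6p^2R.$$

*Case 2: $J_k\ge m+13$.* By (5), $\psi(d_k)\le\varepsilon_{J_k-2}$. Thus (10) and (1) give

$$a_i/a_k\le p\,\varepsilon_{J_k-2}/\varepsilon_{J_k-3}\le\varepsilon_{J_k-3}.$$

Since $J_k\ge14$, the index $j=j(k,i)$ is defined, and $J_k\le j+12$.

If $J_k\ge j$, then $d_k>\delta_{j+12}$ and Lemma 3.1(3) applies. Term (III) is then at least $R\,\delta_{j+12}/\varepsilon_{j+7}\ge6p^2R$.

If $J_k<j$, then $d_kb_k\ge\varepsilon_{J_k+8}\ge\varepsilon_{j+8}$. Term (I) is then at least

$$a_k\varepsilon_{j+8}\ge6p^2a_k\varepsilon_{j+9}\ge6p^2a_i\ge6p^2R.\qquad∎$$

**Theorem 4.3.** *Let $Z\subset\mathbb R^p$ be nonempty and compact, and let $Q=Z+\mathbb R^p_+$. The following statements are equivalent.*

*(i) $Q=\mathcal Y^+$ for some problem (QVP).*

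*(ii) $Q=f(\mathcal S)+\mathbb R^p_+$, where $\mathcal S$ is a compact convex subset of a Hausdorff topological vector space and each $f_i$ is strictly quasiconvex on $\mathcal S$.*

*(iii) $Q$ is $\omega$-midconvex for some modulus $\omega$.*

*(iv) There are a gauge $\psi$ and a box with $Z$ in its interior such that every point $w\notin Q$ of the box satisfies (3) for some $a\ge0$.*

*(v) $Q=\mathcal Y^+$ for a problem (QVP) with $n\le Cp^2$ variables whose objectives are strictly quasiconvex on all of $\mathbb R^n$.*

*The constant $C$ is absolute. In (v), the map $f$ can be chosen to depend only on $\omega$ and on a box containing $Z$.*

*Proof.* Clearly (v) implies (i), and (i) implies (ii). Lemma 2.1 shows that (ii) implies (iii).

Assume (iii). A translation and a positive dilation preserve all five statements, so we may suppose that $Z\subset[\frac14,\frac12]^p$. Proposition 2.1 then gives (iv).

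To obtain (v), run Procedure *Realize(Q)*. The set $\mathcal S$ is compact and convex, and Lemma 4.1 gives $Q\subset\mathcal Y^+$. The same lemma and quasiconvexity give $f(\mathcal S)\subset[0,\frac12]^p$.

Suppose that $f(x)\notin Q$ for some $x\in\mathcal S$. For small $\gamma>0$, the point $w=f(x)+\gamma\mathbf 1$ lies in $B\setminus Q$. Take $a$ from Proposition 2.1, and take $\ell_k=\langle c_k,\pi(\cdot)\rangle$ from Lemma 4.2. Then $(w_k,c_k)\in\mathcal A_k$ for every $k$. The linear function $\sum_ka_k\langle c_k,\cdot\rangle$ is nonnegative on $\pi(Z)$, and hence on $\mathcal S$. So $\langle c_k,x\rangle\ge0$ for some $k$. This gives $f_k(x)\ge w_k$, a contradiction. Thus $\mathcal Y^+=Q$, which proves (v) and the last assertion.

Finally, assume (iv), and consider $f^\psi$ on $\mathcal M(Z)$. If some value $w=f^\psi(\mu)$ were outside $Q$, integrating (3) against $\mu$ would give $0>0$. Hence Lemma 2.2 yields (ii). ∎

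**Corollary 4.1.** *Let $Z\subset\mathbb R^p$ be a nonempty compact set in which no point dominates another. Then $Z\subset\operatorname{Min}\mathcal Y$ for a problem (QVP) with at most $Cp^2$ variables.*

*Proof.* For distinct $z,w\in Z$ we have $\max_i(z_i-w_i)>0$. By compactness, there is an increasing homeomorphism $\rho$ of $[0,\infty)$ such that $\max_i(z_i-w_i)\ge\rho(\|z-w\|_\infty)$ on $Z\times Z$. Define a gauge by $\psi(t)=t$ and $\psi(-t)=-\rho(t)/p$ for $t\ge0$. Then $\sum_i\psi(z_i-w_i)\ge0$ on $Z\times Z$.

If some $f^\psi(\mu)$ dominated a point $w\in Z$, the integral of this sum against $\mu$ would be negative. Hence $Z\subset\operatorname{Min}f^\psi(\mathcal M(Z))$. Now apply the implication from (ii) to (v), and use $\operatorname{Min}\mathcal Y^+=\operatorname{Min}\mathcal Y$. ∎

**Corollary 4.2.** *For every problem (QVP) there is one gauge $\psi$ with the following property. A point $\bar x\in\mathcal S$ is weakly efficient if and only if, for some $a\in\mathbb R^p_+\setminus\{0\}$, it minimizes $\sum_ia_i\psi(f_i(x)-f_i(\bar x))$ over $x\in\mathcal S$.*

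*Proof.* Sufficiency holds for every gauge. For necessity, apply (iv) with $Z=\mathcal Y$ and $w=f(\bar x)-\gamma\mathbf 1$. Normalize the weights to have sum $1$, and let $\gamma\downarrow0$ along a sequence for which they converge. ∎

## 5. Examples

**Example 5.1 (arbitrary trade-off functions).** Let $g:[0,1]^{p-1}\to\mathbb R$ be continuous and strictly decreasing in each variable. Apply Corollary 4.1 to its graph. We obtain a problem (QVP) with $O(p^2)$ variables such that

$$g(t)=\min\{f_p(x):x\in\mathcal S,\ f_i(x)\le t_i\ \text{for }i<p\}.$$

No regularity of $g$ beyond continuity is needed.

Such outcome sets need not be convexifiable in the sense of [13]. Take $g(t_1,t_2)=-\max\{2t_1+t_2,\,t_1+2t_2\}$. Suppose that continuous strictly increasing rescalings $\varphi_i$ of the axes make $\mathcal Y^+$ convex, and put

$$A(t,h)=\prod_{i=1}^2\big(\varphi_i(t+h)-\varphi_i(t)\big).$$

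The function $g$ takes the same value at $(t+h,t-2h)$, $(t-2h,t+h)$ and $(t,t)$. After rescaling, the segment joining the first two points cannot pass strictly below the third. This means that $A(t,h)\ge A(t-2h,2h)$. Iterating from $t=1/2$ and $h=2^{-r}$ gives $A(1/2,h)\ge A(2h,1/4)$. Letting $r\to\infty$ yields $0\ge A(0,1/4)>0$, a contradiction.

**Example 5.2 (the modulus cannot be replaced by a pointwise condition).** Let $c(\tau)=(\tau,(1-\tau)^2)$, and let $K=c([0,1])+\mathbb R^2_+$, which is convex. Let $L_k$ be the affine function with $L_k(c(\tau))=2^{2k+5}(\tau-2^{-k})^2$. It is increasing in both variables and nonnegative on $K$. Put

$$Q=\{y\in K\times\mathbb R^2_+:\ y_3^k+y_4^k+L_k(y_1,y_2)\ge1\ \text{for all }k\ge1\}.$$

Truncating the coordinates at $1$ preserves $Q$, because $L_k\ge1$ at $c(0)$ and at $c(1)$. Hence $Q$ is compactly generated.

Let $y,y'\in Q$. The intervals $2^{-k}(\frac34,\frac54)$ are disjoint, so $L_k(y_1,y_2)\ge2$ for all $k$ except possibly one index $k_0$. Interpolate $y_1,y_2,y_3^{k_0},y_4^{k_0}$ linearly from $y$ halfway to $y'$. The resulting arc stays in $Q$. Along it, each coordinate moves strictly towards that of $y'$, or stays fixed if the two agree. This is the kind of local property used in connectedness proofs such as [2].

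Nevertheless, $Q$ is not the set $\mathcal Y^+$ of any problem (QVP). It contains $(c(2^{-k}),0,1)$ and $(c(2^{-k}),1,0)$. Midconvexity would therefore force $2(1-\omega(1))^k\ge1$ for every $k$, which is impossible.

**Example 5.3 (without strictness, the dimension cannot be reduced).** Let $Z\subset[0,1]^p$ be any nonempty compact set. On $\mathcal M(Z)$, put

$$f_i(\mu)=\sup_{r\le1}\big\{r-(1-2p\,\mu\{z_i\ge r\})_+\big\}.$$

This function is quasiconvex, as a supremum of monotone functions of linear functionals. It is continuous, being $(2p+1)$-Lipschitz for the Lévy distance between the $i$-th marginals. The point mass at $z$ is mapped to $z$. Also $\mu\{z_i>f_i(\mu)\}\le1/(2p)$ for each $i$, so some $z\in Z$ satisfies $z\le f(\mu)$. Thus, after scaling, *every* compactly generated set is realized by continuous quasiconvex objectives on some compact convex set.

Now take

$$Z=\{(t,-t,0):0\le t\le1\}\cup\{(-1,-2,1)\}.$$

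Suppose that $Z+\mathbb R^3_+$ were realized by a continuous quasiconvex $f$ on a compact convex set $\mathcal S\subset\mathbb R^n$. Translate $\mathcal S$ so that $0\in\mathcal S$ and $f(0)\le(-1,-2,1)$. Choose points $x_t$ with $f(x_t)\le(t,-t,0)$, and let $K$ be their convex hull. By uniform continuity there are $\alpha,\beta\in(0,1)$ such that:

- $f_1<0$ and $f_2<-1$ on $\alpha K$;
- $f_3((1-\beta)x_t+\beta u)<1$ for all $t$ and all $u\in\mathcal S$.

In finite dimension, $K-K$ is a neighborhood of $0$ in its linear span. The bounded infinite family $(x_t)$ contains arbitrarily close pairs. Hence there are $t<t'$ and $u,u'\in K$ with

$$x:=(1-\beta)x_t+\beta\alpha u=(1-\beta)x_{t'}+\beta\alpha u'.$$

Then $f_1(x)\le t$, $f_2(x)\le-t'$ and $f_3(x)<1$. No point of $Z+\mathbb R^3_+$ satisfies these inequalities. So the equivalence of (i) and (ii) in Theorem 4.3 fails without strictness.

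## 6. Conclusion

The sets $\mathcal Y^+$ of strictly quasiconvex multiobjective programs are exactly the compactly generated sets that are midconvex for some modulus. Equivalently, within a box they are cut out by the inequalities (3) for a single gauge. All of them arise with $O(p^2)$ variables, including those that come from infinite-dimensional problems.

The construction is an existence proof, and its constant $C$ is very large. We have not determined the optimal order of the dimension. At least $p-1$ variables are needed for $Q=\{y\ge0:\sum_iy_i\ge1\}$, by Helly's theorem applied to the sets $\{f_i\le0\}$. It remains open whether $O(p)$ variables always suffice.
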